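# The Price of Scoring Links in Focused Web Crawling

Claude

*Autonomous unpublished manuscript*

## Abstract

Focused crawlers such as TRES (Kontogiannis et al.) score each frontier link from the path that leads to it and try to fetch the best-scored link. We ask how many relevant pages are lost even when that link is always found. We work on branching webs, which are random trees with independent pages and a known law, under a hard budget of fetches.

For the best fixed scoring function, the worst-case loss on webs of depth $L$ is a factor $L^{\Theta(1)}$. We construct a web of out-degree two on which every fixed score loses a factor $\Omega(L)$, even if it reads the entire path. Conversely, on every branching web of depth $L$ and at every budget, some fixed score loses at most $(2L)^{O(1)}$, with no extra fetches. This upper bound is an existence result with a large exponent.

We also determine the cost of optimizing a discounted return. If the optimal harvest rate is $h$, an exactly optimal discounted policy with the best discount factor has harvest rate $\Omega(h^2 2^{-1/h})$. This is tight up to a constant factor whenever $1/h\ge3$ is an integer.

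## 1. Introduction

A focused crawler has a budget of $T$ fetches and wants as many of them as possible to return pages on a given topic. The expected fraction that do is its *harvest rate*. A common design assigns a score to every link in the *frontier*, the set of links discovered but not yet fetched, and follows a link of high score. Reinforcement learning supplies such scores as estimates of a discounted return [15, 10].

Kontogiannis et al. [11] develop this design in TRES. The state of their Markov decision process is the whole crawled subgraph, but their Q-network sees only one candidate link, a summary of its path, and two statistics of its site. Their Tree-Frontier algorithm avoids evaluating the network on the whole frontier. Their Theorems 3.a–3.c bound, under several assumptions, the resulting loss in estimated Q-value against an oracle that always takes the best-scored link.

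A better sampler can at most reproduce that oracle. In this paper, we compare the oracle itself with the optimal crawler. We use a model that favors scoring: different subtrees of the web are independent, so everything a crawler knows about a link is written on that link's path. In this model a fixed score is exactly optimal for every discounted objective [17]. Under a hard budget the picture changes. Our contributions are the following:

- **Discounting can be exponentially costly (Theorem 1).** The guarantee obtainable by tuning the discount factor is of order $h^22^{-1/h}$. For example, there is a web with optimal harvest rate 10% on which every discount factor in $(0,1)$ yields less than 0.015%.
- **No fixed score guarantees a constant fraction of the optimum (Theorem 2).** On a web of depth at most $T$, every fixed function of the link and its path loses a factor $\Omega(T)$. Better path features, larger networks and better offline training cannot remove this loss.
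- **The loss is at most polynomial in the depth (Theorem 3).** Any crawler can be imitated by a randomly chosen fixed score within the same budget. Each link of depth at most $L$ keeps a $(2L)^{-O(1)}$ fraction of its probability of being fetched. This fraction does not depend on the budget, the out-degrees or the harvest rate.

Theorem 2 covers the oracle of TRES with any frozen network, because placing each page on its own site makes the site statistics constant. It does not cover a network that keeps changing during the crawl, since such a network can store the history in its weights.

Section 2 gives the model and the results. Section 3 discusses related work, and Section 4 concludes. Appendix A proves the two technical propositions behind Theorem 3.

## 2. Problem and Method Overview

### 2.1. Problem Definition

**Definition 1 (Branching Web).** There are finitely many link *types*. Fetching a link reveals an *outcome*, which consists of a relevance bit and a finite ordered list of typed outlinks. The outcome is drawn independently from a finitely supported distribution determined by the link's type. Every link leads to a new page. The crawl starts from a seed page with a fixed list of outlinks.

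From now on, a *link* means a possible link together with its whole path, including the position of every link followed and every outcome seen on the way. A *page* is a link together with one of its possible outcomes. A link or page *exists* if the outcomes in its description are the realized ones. The links on the seed have depth 1, and a page has the depth of its link. We write $|v|$ for the depth of $v$.

A *crawler* knows the law of the web. At each step it fetches a frontier link or idles, using its whole history and private randomness. Let $\tau_v$ be the step at which $v$ is fetched, and let $r_v$ be the probability that its outcome is relevant. The harvest rate is

$$\mathrm{HR}_T=\frac1T\sum_v r_v\,\mathbb P(\tau_v\le T).\tag{1}$$

Its maximum over all crawlers is $\mathrm{OPT}_T$.

**Definition 2 (Scoring Crawler).** A scoring crawler fixes a real-valued function on links and a tie-breaking order before the crawl. It always fetches the frontier link that ranks highest.

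The function may depend on the law of the web and on $T$. We write $\mathrm{SCORE}_T$ for the best harvest rate of a scoring crawler. Drawing the function at random does not increase this value.

### 2.2. Modeling Scoring Crawlers as Lists

A *list* is a finite sequence of distinct links in which every link is preceded by all its ancestors. To execute a list, fetch its existing links in order and skip the others at no cost.

**Lemma 1.** *On a web truncated at any finite depth, every scoring crawler executes a list containing all the links. Conversely, for every list there is a scoring crawler that begins by executing it.*

*Proof.* Run the scoring crawler on a fictitious web in which each fetch releases the outlinks of all possible outcomes, and record the order of fetches. We follow this order on a real web. By induction, the real frontier always consists of the existing links in the fictitious frontier. So whenever the next recorded link exists, it ranks highest in the real frontier.

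For the converse, score each listed link by minus its position, and give all other links a lower score. ∎

The first $T$ steps involve only links of depth at most $T$, so $\mathrm{SCORE}_T$ is the best harvest rate of a list.

The *delay* of $v$ is $N_v=\tau_v-|v|$. For a list and an existing $v$, it counts the existing links that precede $v$ and are off its path. It is infinite if $v$ is not listed.

We use two classical facts, for a discount factor $\gamma\in(0,1)$.

**Fact 1** [17, 2]. In a branching web with a nonnegative expected reward for each type, some fixed priority order on the types maximizes the expected total $\gamma$-discounted reward.

**Fact 2** [8]. Suppose the web consists of chains whose pages have independent rewards with known means. The *index* of a chain is the supremum, over nonempty initial segments of its remaining part, of expected discounted reward divided by discounted length. A discounted-optimal crawler almost surely always advances a chain of largest index.

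### 2.3. Optimizing the Discount Factor

Call a crawler *$\gamma$-optimal* if it maximizes the expected $\gamma$-discounted number of relevant pages over an infinite horizon. This is the training objective in [11].

**Theorem 1 (Price of Discounting).**

*(a) If $\mathrm{OPT}_T=h>0$ and $\gamma=\exp\big(-(1+\frac{\ln2}{h})/T\big)$, then every $\gamma$-optimal crawler has $\mathrm{HR}_T\ge0.4\,h^22^{-1/h}$.*

*(b) Let $n\ge3$ be an integer, let $h=1/n$, and let $T$ be a multiple of $n$. There is a web with $\mathrm{OPT}_T=\mathrm{SCORE}_T=h$ on which, for every $\gamma\in(0,1)$, every $\gamma$-optimal crawler has $\mathrm{HR}_T\le15\,h^22^{-1/h}$.*

*Proof.* (a) Put $B=1+\ln2/h$. For $y\in((t-1)/T,\,t/T]$, let $f(y)$ be the probability that step $t$ returns a relevant page. The discounted return, multiplied by $1-\gamma$, equals $\int_0^\infty f(y)Be^{-By}dy$, while $\mathrm{HR}_T=\int_0^1f$.

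Since $0\le f\le1$, a crawler with harvest rate $h$ has normalized return at least $e^{-B(1-h)}-e^{-B}$. One with harvest rate $g$ has normalized return at most $Bg+e^{-B}$. A $\gamma$-optimal crawler therefore satisfies

$$g\ge\frac{e^{-B}(e^{Bh}-2)}{B}=\frac{2h(e^h-1)}{e(h+\ln2)}\,2^{-1/h}\ge0.4\,h^22^{-1/h}.$$

(b) Let $k=T/n$ and $\rho=15\cdot2^{-n}/n<1$. The seed starts two chains.

- Chain X has $T-k$ irrelevant pages followed by $k$ relevant pages.
- In chain Y, each of the pages $k+1,\dots,2k$ is relevant with probability $\rho$. Its other pages up to page $T$ are irrelevant. Infinitely many relevant pages follow.

Following X gives harvest rate $h$. This is optimal, because a crawl that passes page $k$ of Y gets nothing from X.

Put $z=\gamma^k$. Initially X has index $z^{n-1}(1-z)/(1-z^n)$, and Y has index at least $\rho z(1-z)+z^n$. The second quantity exceeds the first exactly when

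$$\rho>\frac{z^{n-2}\psi(z)}{1-z^n},\qquad\text{where }\psi(z)=1-z-z^2-\dots-z^n.\tag{2}$$

Let $z_0$ be the positive root of $\psi$. Only $z<z_0$ needs checking. We have $z_0<0.55$. We also have $z_0\le\frac12+2^{-n}$, because $\psi(\frac12)=2^{-n}$ and $\psi'\le-1$. For $z<z_0$ it follows that $(1-z^n)^{-1}\le1.2$, that $\psi(z)\le5(z_0-z)$, and that

$$z^{n-2}(z_0-z)\le\frac{z_0^{\,n-1}}{2(n-1)}\le\frac{\sqrt e\;2^{-n}}{n-1}.$$

So the right side of (2) is at most $9.9\cdot2^{-n}/(n-1)<\rho$.

Removing an initial irrelevant page only raises the index of Y. By Fact 2, a $\gamma$-optimal crawler spends its first $k$ steps on Y. It then gets nothing from X within the budget, and at most $\rho k$ in expectation from Y. ∎

By Fact 1, part (a) also shows that $\mathrm{SCORE}_T\ge0.4\,h^22^{-1/h}$. The ratio $\mathrm{OPT}_T/\mathrm{SCORE}_T$ can therefore be large only when relevant pages are hard to reach.

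### 2.4. A Lower Bound for Every Scoring Function

In Theorem 1(b) a good score exists, and the discounted objective fails to select it. We now construct a web that has no good score.

**Theorem 2 (Price of Scoring: Lower Bound).** *For every $T\ge10^4$ there is a branching web of depth at most $T$ and out-degree at most two with*

$$\mathrm{OPT}_T\ge\frac{T}{10^4}\,\mathrm{SCORE}_T>0.$$

The construction makes it worthwhile to try risky links. A failed attempt costs one or two steps, and the continuing path does not record which. At the end, the crawler must choose a chain that fits its remaining budget.

**Stages.** Let $k=\lfloor T/15\rfloor$. The seed has one outlink, the *entry* of stage 1. A stage begins with a chain of four links, the first being its entry. The fourth page has two outlinks.

- The *safe* link is an entry of the next stage.
- The *first risky* link leads to a dead end with probability $1/3$, and otherwise to a page with one outlink. This *second risky* link leads to a dead end with probability $1/2$, and otherwise to a page whose only outlink is an entry of the next stage.

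Thus a risky attempt fails after one step, fails after two steps, or succeeds, each with probability $1/3$. Entries are indexed by words over $\{\mathsf A,\mathsf B\}$, where $\mathsf A$ records a risky exit and $\mathsf B$ a safe exit.

**Menus.** Put

$$\Gamma_m(j)=\sum_{0\le i\le j}\binom mi,\qquad J_m=\mathbb Z\cap\Big[\frac{m+1}4,\frac{m+1}3\Big].$$

Let $a$ be a word of length $k$ with $m$ letters $\mathsf B$. Its entry has depth $6k-2m+1$ and starts a deterministic binary tree, its *menu*. For each $j\in J_m$, the menu has a *terminal* link $v_{a,j}$ of depth $T-m-j$, which is relevant with probability

$$\frac{(11/12)^{k-m}(1/12)^m}{\Gamma_m(j)}.$$

All other links are irrelevant. If $J_m$ is empty, the menu is a dead end. All branching in the menu occurs at depth at most $7k-2m$, so each terminal ends a private chain of at least $T-7k\ge8k$ links.

An existing terminal $v_{a,j}$ is fetched in time exactly when its delay is at most $m+j$. Since $m+j\le2k$, no other terminal can be fetched before it in that case.

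For $j\in J_m$, comparing consecutive binomial coefficients gives

$$2\le\frac{m-j+1}{j}\le\frac{\Gamma_m(j)}{\Gamma_m(j-1)}\le\frac{m+1}{j}\le4.\tag{3}$$

Partial sums of a log-concave sequence are log-concave. Hence, for all integers $u,y\ge0$,

$$\Gamma_m(j+u-y)\le4^u\,2^{-y}\,\Gamma_m(j).\tag{4}$$

*Proof of Theorem 2.*

**Step 1: an adaptive crawler.** At each stage, try the risky exit, and take the safe link if the attempt fails. This reaches the menu of $a$ with delay $m+j$ with probability $3^{-k}\binom mj$. If $j\in J_m$, go on to $v_{a,j}$.

By (3), $\binom mj\ge\Gamma_m(j)/2$. Also $|J_m|\ge m/12-1$. Summing over $a$ and $j$,

$$T\cdot\mathrm{OPT}_T\ge\frac{3^{-k}}2\,\mathbb E_{m\sim\mathrm{Bin}(k,1/12)}|J_m|\ge3^{-k}\Big(\frac k{288}-\frac12\Big).\tag{5}$$

**Step 2: one terminal under a list.** Fix a list containing all the links. For a word $b$ and a position $q$, consider the existing links at or below the entry $b$ among the first $q$ positions. Let $Y$ be their number, and define

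$$Z_b(q)=\mathbb E\big[\,2^{-Y}\,\mathbf 1\{\text{none of them is a terminal}\}\ \big|\ \text{entry }b\text{ exists}\big].$$

This is nonincreasing in $q$, and $Z_b(0)=1$.

Let $v=v_{a,j}$ have position $q$. Let $b_l$ consist of the first $l$ letters of $a$ with the last one flipped. We claim that

$$r_v\,\mathbb P(\tau_v\le T)\le3^{-k}\prod_{l:\,a_l=\mathsf A}\frac{11\,Z_{b_l}(q)}{12}\ \prod_{l:\,a_l=\mathsf B}\frac{1+11\,Z_{b_l}(q)}{12}.\tag{6}$$

Condition on the existence of $v$, which has probability $3^{-(k-m)}$. The branches leaving its path at different stages are independent. Call a stage with $a_l=\mathsf B$ *tested* if both of its risky links precede $v$ in the list. An untested $\mathsf B$-stage has $Z_{b_l}(q)=1$.

Let $I$ consist of the untested $\mathsf B$-stages and the tested ones whose risky attempt succeeds. Let $i$ be the number of remaining $\mathsf B$-stages that fail after two steps. Let $y$ count the existing links before $v$ at or below the entries $b_1,\dots,b_k$. Then

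$$N_v\ge m-|I|+i+y.$$

So fetching $v$ in time requires $i\le j+|I|-y$, and requires that none of these $y$ links is a terminal.

Given $I$ and $y$, the number of admissible failure patterns is $\Gamma_{m-|I|}(j+|I|-y)$. By (4), this is at most $4^{|I|}2^{-y}\Gamma_m(j)$. Each of the three results of a tested stage has probability $1/3$. Summing over $I$ and averaging over the side branches, the conditional probability of fetching $v$ in time is at most

$$\Gamma_m(j)\prod_{a_l=\mathsf A}Z_{b_l}(q)\prod_{\text{tested}}\frac{1+4Z_{b_l}(q)}3\prod_{\text{untested}}4.$$

Each of the $m$ factors in the last two products is at most $(1+11Z_{b_l}(q))/3$. This proves (6).

**Step 3: summing over terminals.** In each menu, only the first-listed terminal can be fetched in time. For a word $a$ of length $k$, let $U_a(q)$ be 1 if that terminal is among the first $q$ positions, and 0 otherwise. Write $\nabla U(q)=U(q)-U(q-1)$. For shorter words, set $U_a(0)=0$ and

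$$\nabla U_a=\tfrac{11}{12}\big(Z_{a\mathsf B}\,\nabla U_{a\mathsf A}+Z_{a\mathsf A}\,\nabla U_{a\mathsf B}\big)+\tfrac1{12}\nabla U_{a\mathsf B}.$$

By (6), the expected number of relevant pages is at most $3^{-k}$ times the final value of $U_\varnothing$.

We prove $U_a(q)\le1-Z_a(q)$ by downward induction on the length of $a$. For length $k$ the menu is deterministic, so $U_a(q)=1$ implies $Z_a(q)=0$.

For the induction step, the weights $Z_{a\mathsf A}$ and $Z_{a\mathsf B}$ are nonnegative and nonincreasing. By summation by parts, replacing the increments of $U_{a\mathsf A}$ and $U_{a\mathsf B}$ with those of $1-Z_{a\mathsf A}$ and $1-Z_{a\mathsf B}$ can only increase the sum up to $q$. After this replacement, the bracket at position $p$ is at most

$$Z_{a\mathsf A}(p-1)Z_{a\mathsf B}(p-1)-Z_{a\mathsf A}(p)Z_{a\mathsf B}(p).$$

These terms telescope to at most 1, so

$$U_a(q)\le\tfrac{11}{12}+\tfrac1{12}\big(1-Z_{a\mathsf B}(q)\big)=1-\tfrac1{12}Z_{a\mathsf B}(q).$$

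If $U_a(q)>0$, the four initial links of the stage are among the first $q$ positions, so $Z_a(q)\le Z_{a\mathsf B}(q)/16$. If $U_a(q)=0$, there is nothing to prove. This completes the induction.

Hence $T\cdot\mathrm{SCORE}_T\le3^{-k}$. By (5), the ratio is at least $k/288-1/2\ge T/10^4$. Finally, a list that goes straight to one terminal shows $\mathrm{SCORE}_T>0$. ∎

The crawler in Step 1 needs only the path and the current step number. On this web, giving the scoring function a clock therefore gains a factor $\Omega(T)$.

The harvest rates in this example are very small. By (5), $h=\mathrm{OPT}_T$ satisfies $\log(1/h)=O(T)$. In terms of $h$, the theorem gives $\mathrm{SCORE}_T=O(h/\log(1/h))$.

### 2.5. Further Mathematical Analysis

#### 2.5.1. Objective

One might expect a better construction to lose a constant factor at each level, and so an exponential factor overall. The next theorem rules this out.

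**Theorem 3 (Price of Scoring: Upper Bound).** *There is an absolute constant $C$ with the following property. For every branching web, budget $T$, integer $L\ge1$ and crawler $\pi$, there is a random list $\Pi$, drawn independently of the web, such that*

$$\mathbb P_\Pi(\tau_v\le T)\ge(2L)^{-C}\,\mathbb P_\pi(\tau_v\le T)\qquad\text{for every link }v\text{ with }|v|\le L.$$

*In particular, if all relevant pages have depth at most $L$, or if $T\le L$, then $\mathrm{SCORE}_T\ge(2L)^{-C}\,\mathrm{OPT}_T$.*

Together with Theorem 2, this places the worst ratio $\mathrm{OPT}_T/\mathrm{SCORE}_T$, over all budgets and all webs of depth at most $L$, between $L/10^4$ and $(2L)^C$. We have not optimized the exponent. The proof as written gives $O(L^{114})$.

Fact 1 provides lists that match $\pi$ in discounted terms. Such a list may miss the deadline, or meet it with far too small a probability. The main step is to interpolate between a list of the first kind and one of the second.

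#### 2.5.2. Preliminaries of the Mathematical Analysis

Fix $L$, and call the links of depth exactly $L$ *targets*. Lists contain only links of depth at most $L$, so there are finitely many lists. All probabilities concerning a target $v$ are conditional on its existence. For a random list $\Pi$, put

$$G_v^\Pi(s)=\mathbb P_\Pi(N_v\le s).$$

**Lemma 2.** *For every crawler $\pi$ and every $\gamma\in(0,1)$, some random list $\Pi$ satisfies $\mathbb E_\Pi\gamma^{N_v}\ge\mathbb E_\pi\gamma^{N_v}$ for all targets $v$.*

*Proof.* Otherwise a separating hyperplane gives weights $\omega_v\ge0$ for which $\sum_v\omega_v\mathbb E\gamma^{N_v}$ is larger under $\pi$ than under any list. We may assume that $\pi$ makes no fetches beyond depth $L$, since it could simulate them privately.

Treat each link of depth at most $L$ as its own type, and give each target $v$ the reward $\omega_v/\mathbb P(v\text{ exists})$. The sum above is then a fixed multiple of the discounted reward. By Fact 1 and Lemma 1, a list maximizes it, which is a contradiction. ∎

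In the next two propositions, $S\ge1$ is real, $n\ge1$ is an integer, and $\Delta=S/n$. Both are proved in Appendix A.

**Proposition 1 (Splicing).** *There is $\kappa=(2Ln)^{-O(1)}$ such that for every random list $\Pi$ there is a random list $\Pi^+$ with*

$$G_v^{\Pi^+}\Big(\frac{s_1+s_2}2+2\Delta\Big)\ge\kappa\sqrt{G_v^\Pi(s_1)\,G_v^\Pi(s_2)}$$

*for all targets $v$ and all $s_1,s_2\in[0,S]$.*

**Proposition 2 (Interpolation).** *For every random list $\Pi_0$ there is a random list $\Pi^*$ with the following property. Let $v$ be a target, let $0\le a\le b\le S-4\Delta$, and let $\ell(s)=Ae^{\beta s}$ with $A>0$. If $G_v^{\Pi_0}(a)\ge\ell(a)$ and $G_v^{\Pi_0}(b)\ge\ell(b)$, then*

$$G_v^{\Pi^*}(s+4\Delta)\ge\frac{\kappa^2}8\,\ell(s)\qquad\text{for all }s\in[a,b].$$

#### 2.5.3. Analysis

*Proof of Theorem 3.* It suffices to treat links of depth exactly $L$, with $L\le T$. Choosing the depth uniformly at random then costs one more factor $L$. The last sentence of the theorem follows from (1) and Lemma 1 by averaging over lists.

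Put

$$s_0=T-L+\tfrac12,\qquad K=L+1,\qquad\Lambda=(2K-1)^2.$$

For a target $v$, let $\lambda=N_v/s_0$. Then $v$ is fetched in time exactly when $\lambda\le1$. Let $q=\mathbb P_\pi(\lambda\le1)$, which we may assume is positive. None of the lists constructed below depends on $v$.

**Step 1: softening the deadline.** Given a list, draw $\theta$ uniformly from $[0,1]$. Delete each link independently with probability $1-\theta$, together with its descendants.

The target survives with probability $\theta^L$. Given this and the web, its expected new delay is at most $\theta N_v$. By Markov's inequality, it is fetched in time with probability at least

$$\int_0^1\theta^L(1-\theta\lambda)^+\,d\theta\ \ge\ \frac{\varphi(\lambda)}{K(K+1)},\qquad\text{where }\varphi(\lambda)=\min(1,\lambda^{-K}).$$

It is therefore enough to find a random list with $\mathbb E\varphi(\lambda)\ge(2L)^{-O(1)}q$ for every target.

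**Step 2: a family of discount factors.** For $k=1,\dots,K$, let $W_k=e^{k(1-\lambda)}$. Lemma 2 with $\gamma=e^{-k/s_0}$ gives a random list $\Pi^{(k)}$, with expectation $\mathbb E_k$, such that $\mathbb E_kW_k\ge q$.

Let $\Pi_0$ be the uniform mixture of these $K$ lists. Obtain $\Pi^*$ from Proposition 2 with $S=(\Lambda+1)s_0$ and $n=4K(\Lambda+1)$, so that $4\Delta=s_0/K$. We show that $\frac12\Pi_0+\frac12\Pi^*$ has the required property.

Call $k$ *early* for $v$ if $\mathbb E_k[W_k;\lambda\le1]\ge q/2$, and *late* otherwise. A late $k$ has $\mathbb E_k[W_k;\lambda>1]\ge q/2$. There are three easy cases.

- If 1 is early, then $\mathbb E_1\varphi\ge q/(2e)$, because $W_1\le e$.
- If $K$ is late, then $\mathbb E_K\varphi\ge q/2$, because $W_K\le\lambda^{-K}$.
- If some $k$ has $\mathbb E_k[W_k;\lambda>\Lambda]\ge q/4$, then $\mathbb E_k\varphi\ge q/4$. Indeed, for $\lambda\ge\Lambda$ we have $K\ln\lambda\le2K(\sqrt\lambda-1)\le\lambda-1$, so $W_k\le\lambda^{-K}$.

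**Step 3: the remaining case.** Now some $k$ is late, $k+1$ is early, and $\mathbb E_k[W_k;1<\lambda\le\Lambda]\ge q/4$.

Divide $(1,\Lambda]$ into intervals of length $1/K$. One of them, with right endpoint $b$, contributes at least $q/(4K\Lambda)$ to this expectation. On that interval $W_k\le e^{k(1-b)+1}$. Similarly, some interval of length $1/K$ in $[0,1]$, with right endpoint $a$, contributes at least $q/(2K)$ to $\mathbb E_{k+1}W_{k+1}$. On that interval $W_{k+1}\le e^{k(1-a)+2}$. Therefore

$$G_v^{\Pi^{(k)}}(bs_0)\ge\frac{q\,e^{k(b-1)}}{4eK\Lambda},\qquad G_v^{\Pi^{(k+1)}}(as_0)\ge\frac{q\,e^{k(a-1)}}{2e^2K}.$$

So $\Pi_0$ satisfies the hypotheses of Proposition 2 at the points $as_0\le s_0\le bs_0$, with

$$\ell(s)=\frac{q\,e^{k(s/s_0-1)}}{4eK^2\Lambda}.$$

Taking $s=s_0$ gives

$$\mathbb P_{\Pi^*}\Big(\lambda\le1+\frac1K\Big)\ge\frac{\kappa^2q}{32eK^2\Lambda}.$$

Since $\varphi(1+1/K)\ge1/e$ and $n=O(L^3)$, the proof is complete. ∎

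## 3. Related Work

Rennie and McCallum [15] introduced reinforcement learning to focused crawling. Han et al. [10] used features of the link and its path, and TRES [11] added the full-subgraph formulation and Tree-Frontier sampling. Best-first search with arbitrary functions of the path was studied by Dechter and Pearl [6]. Mutchler [13] showed that one natural best-first rule can be suboptimal on a random tree under a search budget. Theorem 2 applies to all fixed rules and gives an unbounded factor.

Our webs are the branching bandits of Weiss [17]. Lemma 2 is a form of the achievable-region description of Bertsimas and Niño-Mora [2], and the invariant in Step 3 of Theorem 2 is modeled on Weber's proof of the index theorem [16]. Boodaghians et al. [3] prove an index theorem for Pandora's problem on trees. They also observe, as in Lemma 1, that threshold rules explore in a fixed order.

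Choo et al. [5] apply index policies to frontier exploration. They prove optimality on forests under discounting, and evaluate hard budgets experimentally. For finite-horizon bandits without branching, Gupta et al. [9] and Ma [12] obtain constant-factor approximations from time-indexed linear programs. We know of no earlier polynomial bound on the loss of fixed priorities in branching bandits under a hard budget.

The closest lower bound is due to Anagnostopoulos et al. [1]. They prove an $\Omega(n)$ adaptivity gap for exploring an $n$-vertex tree with random edge costs, and their guarantees for general trees enlarge the budget. Their non-adaptive strategies cannot react to the randomness on their own route. A scoring crawler can, so our construction has to hide the delay in abandoned branches and prove that skipping those branches does not help. Theorem 3 uses no additional budget.

The mismatch between discounted and undiscounted objectives is well known. Boone [4], for example, bounds the discount factor above which discounted-optimal policies maximize the long-run average reward. Theorem 1 concerns a finite budget, where no discount factor need work.

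Two techniques in the appendix are borrowed. The middle layer of the splice uses the tree rounding of Garg, Konjevod and Ravi [7]. The reflection in Proposition 2 comes from the theory of approximately convex functions [14].

## 4. Conclusion

On branching webs, exact maximization over the frontier leaves two losses. An exactly optimized discounted return can turn a harvest rate $h$ into order $h^22^{-1/h}$, whatever the discount factor. The best fixed score loses a factor that, in the worst case, is at least linear and at most polynomial in the depth.

We have not determined the exponent, and Theorem 3 does not provide an efficient way to compute the score. It also remains open whether a score that can read the step number always achieves a constant fraction of the optimum.

## Appendix A. Missing Proofs

### A.1. Proof of Proposition 1

We take two runs that reach the same target and combine the beginning of each with the end of the other. The two runs may spread their effort over very different numbers of pages, so we join them through a middle layer that uses the geometric mean of their fetch probabilities.

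Put

$$M=S+L\le2LS,\qquad\delta=(8L^2n)^{-2},\qquad\eta=\delta/3.$$

Then $L\sqrt\delta\,M\le\Delta/4$. For a link or page $w$ below a page $P$, write $p(w\mid P)$ for the probability that $w$ exists given that $P$ does.

**Reached sets.** Fix a list and a realized web. For a listed link $w$ below a page $P$, let $\mathrm{out}(w,P)$ count the existing links before $w$ that are neither below $P$ nor on the path to $P$. That path includes the link of $P$.

For $0\le d<L$ and $t\in\{0,\Delta,\dots,S\}$, let $R(d,t)$ consist of the existing links $w$ with $N_w\le S$ that also satisfy the following:

- if $|w|\le d$, then $N_w\le t$;
- if $|w|>d$, then $\mathrm{out}(w,P)\le t$, where $P$ is the page of depth $d$ on the path of $w$.

Three properties follow from the definition.

- **(R1)** $R(d,t)$ is closed under taking ancestors. It has at most $M$ elements, since its last element has delay at most $S$.
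- **(R2)** Given the list and the existence of $w$, membership of $w$ is independent of the outcomes at and below $w$.
- **(R3)** If $w\in R(d,t)$ lies below a page $P$ of depth at most $d$, then $\mathrm{out}(w,P)\le t$.

Fix a triple $(d,t,t')$, and draw the list from $\Pi$. Let

$$x_w=\mathbb P\big(w\in R(d,t)\mid w\text{ exists}\big).$$

For a page $P$, let $x_P$ be the value at its link, with $x_{\rm seed}=1$. Define

$$c(P)=\sum_{\text{links }w\text{ below }P}p(w\mid P)\,x_w.$$

This is the expected number of elements of $R(d,t)$ below $P$, given that $P$ exists. By (R1) and (R2), $c(P)\le Mx_P$.

Define $x'$ and $c'$ in the same way from $R(d,t')$, and put $g=\sqrt{xx'}$. The functions $x$, $x'$ and $g$ are nonincreasing along paths. A page $P$ with $1\le|P|<L$ is *heavy* if both

$$c(P)\ge\delta Mx_P\qquad\text{and}\qquad c'(P)\ge\delta Mx'_P.$$

**The hybrid list.** For $0\le i\le d<j\le L$, we define a random list $H(d,t,t',i,j)$ in three layers. All random choices are independent.

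*Bottom layer.* Let $Q$ be a page of depth $j<L$ with $x'_Q>0$. Draw a list from $\Pi$ conditioned on the link of $Q$ belonging to $R(d,t')$, in an auxiliary copy of the web in which $Q$ exists. Let $\mathrm{Bot}(Q)$ be the restriction of this list to the links below $Q$.

*Middle layer.* Let $P$ be a page of depth $i$. If $g_P=0$, then $\mathrm{Mid}(P)$ is empty. Otherwise, build it as follows.

1. Keep each outlink $w$ of $P$ with probability $\delta g_w/g_P$.
2. Continuing down to depth $j$, keep each link $w$ whose parent link $u$ was kept with probability $g_w/g_u$. List the kept links in order of depth.
3. If $j<L$, *select* each heavy page $Q$ of depth $j$ whose link was kept, with probability $\delta/(4L)$. Append $\mathrm{Bot}(Q)$ for every selected $Q$.

*Top layer.* If $i=0$, the hybrid is $\mathrm{Mid}(\text{seed})$. Otherwise draw a list $\sigma$ from $\Pi$. For a page $P$ of depth $i$, let $Y_P(w)$ count the existing links below $P$ that $\sigma$ lists up to and including $w$. The *trigger* of $P$ is the first listed link $w$ below $P$, if there is one, with

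$$\mathbb E\big[e^{-Y_P(w)/M}\ \big|\ \sigma,\ P\text{ exists}\big]\le1-\eta.$$

Triggers depend on $\sigma$ but not on the realized web. *Mark* each page of depth $i$ that has a trigger with probability $\eta$. Delete from $\sigma$ all links of depth greater than $i$. For each marked $P$, insert $\mathrm{Mid}(P)$ where its trigger stood.

Let $\Pi^+$ be the uniform mixture of all the hybrids. There are at most $L^3(n+1)^2$ of them.

**Choosing the parameters for a target.** Fix $v$, $s_1$ and $s_2$ with $G_v^\Pi(s_1)G_v^\Pi(s_2)>0$, and put $s=(s_1+s_2)/2$. Let the path of $v$ have links $u_1,\dots,u_L=v$ and pages $P_0,\dots,P_{L-1}$, where $P_0$ is the seed.

A *run* is a list drawn from $\Pi$ together with a web in which $v$ exists. In a run, put $N=N_v$, put $\alpha_l=\mathrm{out}(v,P_l)$ for $l<L$, and put $\alpha_L=N$. Then $0=\alpha_0\le\alpha_1\le\dots\le\alpha_L$. Define the event

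$$E(d,t,t')=\big\{v\in R(d,t)\ \text{ and }\ N-\alpha_{d+1}\le s+\Delta-t'\big\}.$$

Take two independent runs, writing $\tilde N$ and $\tilde\alpha$ for the second. Suppose that $N\le s_1$ and $\tilde N\le s_2$. The sequence $D_l=\alpha_l+\tilde N-\tilde\alpha_l$ goes from $\tilde N$ to $N$. So for some $d$, the value $(N+\tilde N)/2$ lies between $D_d$ and $D_{d+1}$. For this $d$,

$$\alpha_d+\tilde N-\tilde\alpha_{d+1}\le\min(D_d,D_{d+1})\le s,$$

$$\tilde\alpha_d+N-\alpha_{d+1}\le N+\tilde N-\max(D_d,D_{d+1})\le s.$$

Round $\alpha_d$ and $\tilde\alpha_d$ up to multiples $t$ and $t'$ of $\Delta$. The first run then lies in $E(d,t,t')$, and the second lies in $E(d,t',t)$. By a union bound, some fixed triple satisfies

$$\mathbb P\big(E(d,t,t')\big)\,\mathbb P\big(E(d,t',t)\big)\ge\frac{G_v^\Pi(s_1)\,G_v^\Pi(s_2)}{L(n+1)^2}.\tag{7}$$

Fix this triple. Both $x$ and $x'$ are positive along the path of $v$. Let $i$ be the largest $l\le d$ with $P_l$ heavy, or 0 if there is none. Let $j$ be the least $l>d$ with $P_l$ heavy, or $L$ if there is none. We analyze the layers of $H(d,t,t',i,j)$ in turn.

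**Claim A.** *If $i\ge1$, then with probability at least $\eta^2x_{P_i}/e$, the page $P_i$ is marked and at most $t$ existing off-path links precede $\mathrm{Mid}(P_i)$.*

*Proof.* Write $P=P_i$. The event does not involve outcomes below $P$, so we may condition on the existence of $P$ instead of $v$. Let $F$ be the event that $P$ has a trigger $w^*$ and that $\mathrm{out}(w^*,P)\le t$ in $\sigma$.

Let $Y$ count the existing links below $P$ listed strictly before the trigger, or all listed ones if there is no trigger. For every $\sigma$ we have $\mathbb Ee^{-Y/M}>1-\eta$. Since $\min(Y,M)\le2M(1-e^{-Y/M})$, this gives $\mathbb E\min(Y,M)\le2\eta M$. By (R1) and (R2), these links contribute at most $2\eta Mx_P$ to $c(P)$.

By (R3), any other link below $P$ can belong to $R(d,t)$ only if $F$ occurs. As $P$ is heavy,

$$3\eta Mx_P\le c(P)\le2\eta Mx_P+M\,\mathbb P(F).$$

Hence $\mathbb P(F)\ge\eta x_P$.

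Now condition on a list $\sigma$ in which $P$ has a trigger, and on all outcomes at depth at most $i$. Let $\mu$ count the existing off-path links of depth at most $i$ before $w^*$. Let $\nu$ count the other existing pages of depth $i$ whose triggers precede $w^*$. The subtrees of these pages are independent. By the definition of a trigger and Markov's inequality, the conditional probability of $F$ is at most

$$\mathbf 1\{\mu\le t\}\,e^{t/M}(1-\eta)^\nu\ \le\ e\,\mathbf 1\{\mu\le t\}(1-\eta)^\nu.$$

The event in the claim occurs if $\mu\le t$, the page $P$ is marked, and none of these $\nu$ pages is marked. This has conditional probability $\eta\,\mathbf 1\{\mu\le t\}(1-\eta)^\nu$. Averaging gives at least $\eta\,\mathbb P(F)/e$. ∎

**Claim B.** *With probability at least $\dfrac{\delta^2}{8L}\cdot\dfrac{g_{u_j}}{g_{P_i}}$, the following all hold in the construction of $\mathrm{Mid}(P_i)$: the link $u_j$ is kept; at most $\Delta$ existing off-path links are kept; and, if $j<L$, the page $P_j$ is selected and no other existing page is.*

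*Proof.* The link $u_j$ is kept with probability $\delta g_{u_j}/g_{P_i}$. Condition on this.

Consider a link $w$ of depth at most $j$ whose path leaves that of $v$ at $P_l$, where $i\le l<j$. It exists and is kept with probability $p(w\mid P_l)\,g_w/g_{P_l}$, multiplied by $\delta$ if $l=i$. By Cauchy–Schwarz,

$$\sum_{w\text{ below }P_l}p(w\mid P_l)\,\frac{g_w}{g_{P_l}}\le\sqrt{\frac{c(P_l)}{x_{P_l}}\cdot\frac{c'(P_l)}{x'_{P_l}}}.$$

The right side is at most $M$ for $l=i$. For $i<l<j$ it is at most $\sqrt\delta M$, since $P_l$ is not heavy. So the expected number of existing kept off-path links is at most $L\sqrt\delta M\le\Delta/4$.

Now suppose $j<L$. Summing over the heavy pages $Q$ of depth $j$ below $P_l$,

$$\delta M\sum_Qp(Q\mid P_l)\,x_Q\le\sum_Qp(Q\mid P_l)\,c(Q)\le c(P_l)\le Mx_{P_l}.$$

The same holds for $x'$. By Cauchy–Schwarz, $\sum_Qp(Q\mid P_l)\,g_Q\le g_{P_l}/\delta$. The expected number of existing selected pages other than $P_j$ is therefore at most $L\cdot\delta^{-1}\cdot\delta/(4L)=1/4$.

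By Markov's inequality, with probability at least $1/2$ there are at most $\Delta$ existing kept off-path links and no such selected page. Independently, $P_j$ is selected with probability $\delta/(4L)$. ∎

**Claim C.** *If $j<L$, then with probability at least $\mathbb P(E(d,t',t))/x'_{u_j}$, the list $\mathrm{Bot}(P_j)$ contains $v$, preceded by at most $s+\Delta-t$ existing off-path links.*

*Proof.* The event $E(d,t',t)$ implies both $u_j\in R(d,t')$ and $N-\alpha_j\le s+\Delta-t$. Given the list, the second event depends only on outcomes below $P_j$. By (R2), it is independent of the first. Therefore

$$\mathbb P\big(E(d,t',t)\big)\le\sum_\sigma\Pi(\sigma)\;\mathbb P\big(u_j\in R(d,t')\mid\sigma\big)\;\mathbb P\big(N-\alpha_j\le s+\Delta-t\mid\sigma\big).$$

The right side is $x'_{u_j}$ times the probability in the claim. ∎

If $j=L$, there is no bottom layer. In that case $0<\mathbb P(E(d,t',t))\le x'_v$ and $s+\Delta-t\ge0$, so the calculation below remains valid.

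**Combining the layers.** The three events use separate random choices and disjoint parts of the web, so they are independent given that $v$ exists. When they all occur, the delay of $v$ is at most

$$t+\Delta+(s+\Delta-t)=s+2\Delta.$$

With $\kappa_0=\eta^2\delta^2/(8eL)$, we obtain

$$G_v^{H(d,t,t',i,j)}(s+2\Delta)\ge\kappa_0\;x_{P_i}\;\frac{g_{u_j}}{g_{P_i}}\;\frac{\mathbb P(E(d,t',t))}{x'_{u_j}}.$$

Exchanging $t$ and $t'$ exchanges $x$ and $x'$. It leaves $g$, the heavy pages, $i$ and $j$ unchanged. When we multiply the two resulting bounds, all factors $x$, $x'$ and $g$ cancel, and the product is

$$\kappa_0^2\;\mathbb P\big(E(d,t,t')\big)\;\mathbb P\big(E(d,t',t)\big).$$

So one of the two hybrids succeeds with probability at least the square root of this product. By (7), the proposition holds with

$$\kappa=\frac{\kappa_0}{L^{7/2}(n+1)^3}.\qquad∎$$

### A.2. Proof of Proposition 2

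Define $\Pi_{r+1}=\frac12\Pi_0+\frac12\Pi_r^+$ for $r\ge0$. Random lists form a compact simplex, so some subsequence converges to a limit $\Pi^*$. This limit does not depend on $v$, $a$, $b$ or $\ell$.

Fix $v$, $a$, $b$ and $\ell$ as in the statement, and put

$$\varepsilon_r=\inf_{s\in[a,b]}\frac{G_v^{\Pi_r}(s+4\Delta)}{\ell(s)}.$$

We have $\varepsilon_0>0$, because $G_v^{\Pi_0}$ is nondecreasing and positive at $a$.

Given $s\in[a,b]$, let $s_1$ be the nearer endpoint of the interval, and let $s'=2s-s_1$. Then $s'\in[a,b]$ and $\ell(s_1)\ell(s')=\ell(s)^2$. Every $\Pi_r$ contains $\Pi_0$ with weight at least $1/2$, so $G_v^{\Pi_r}(s_1)\ge\ell(s_1)/2$. Proposition 1 with $s_2=s'+4\Delta\le S$ gives

$$G_v^{\Pi_{r+1}}(s+4\Delta)\ge\frac\kappa2\sqrt{\frac{\ell(s_1)}2\cdot\varepsilon_r\,\ell(s')}=\sqrt{\frac{\kappa^2}8\,\varepsilon_r}\;\ell(s).$$

Thus $\varepsilon_{r+1}\ge\sqrt{\varepsilon_r\kappa^2/8}$, and so $\liminf_r\varepsilon_r\ge\kappa^2/8$. Since $G_v^\Pi(s+4\Delta)$ is linear in $\Pi$, the bound passes to $\Pi^*$. ∎
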